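# A short proof of the convergence rates of maximum likelihood in approximate factor models of high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an approximate factor model the errors may be heteroskedastic and weakly correlated, both across the $N$ series and over the $T$ periods. Bai and Li showed that the quasi maximum likelihood estimators of the loadings, the error variances and the factor covariance have average squared error $O_p(T^{-1}+N^{-2})$ under each of five identification restrictions. This paper gives a short, self-contained proof of that theorem. The first order condition for the loadings yields their rate whether or not the estimated variances are close to the truth, and the rate for the variances then follows from a scalar inequality. No preliminary consistency argument is needed, and the identification restrictions enter only at the end. A second use of the same identity gives the asymptotic representations of the estimators.

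**Key Words:** Approximate factor models; Quasi maximum likelihood; Convergence rates; Weighted principal components; Identification

## 1 Introduction

Factor models compress a large panel of economic or financial series into a few common components. In the approximate factor model of Chamberlain and Rothschild (1983), the remaining errors may be weakly correlated. A common way to fit the model is to maximize a Gaussian likelihood that ignores these correlations but gives each series its own error variance. Doz et al. (2012) show that likelihood methods of this kind recover the factors. The theory for the parameter estimators is due to Bai and Li (2012a) for exact factor models and to Bai and Li (2012b) for approximate ones. We refer to the latter paper as BL. Our purpose is to give a short proof of its Theorem 1, the rate theorem on which its other results rest.

The proof in BL first establishes consistency through a uniform approximation of the likelihood. It then expands the errors in the loadings and in the variances into thirteen terms each, and bounds each error in terms of the other. The argument takes ten lemmas and two propositions, treats the identification restrictions separately within the stochastic analysis, and defers several steps to Bai and Li (2012a).

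The closest earlier simplification we know is Barigozzi (2023). He shows that the likelihood and principal components estimators of the loadings are asymptotically equivalent, and then applies principal components theory. His argument does not require bounded variance estimates. It is, however, carried out for stationary series under a single normalization, and it does not study the estimated variances, so it does not give the whole theorem. Gao et al. (2021) and Mao et al. (2024) address a different question, the removal of the bounds on the variance estimates. We keep these bounds, as BL do.

Our proof rests on the observation that the loadings and the variances need not be analyzed jointly. In the first order condition for the loadings, the estimated variances act only as bounded weights. That condition places the estimated loadings near the correct column space, and one more multiplication shows that they also have the correct scale. Neither step uses the accuracy of the weights. The variances are then read off the diagonal of the sample covariance matrix. Finally, each identification restriction is an explicit smooth function of one $r\times r$ matrix.

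Several ingredients are known. The description of the likelihood estimator as weighted principal components goes back to Lawley (1940) and Jöreskog (1967). Khamaru and Mazumder (2019, Propositions 2 and 3 of the arXiv version) derive it, together with the derivative in the variances, for a possibly singular sample covariance. Lemma A.1 below reproves what we need of it. Substituting the model into an eigenvector equation is the standard device of principal components theory; see Bai (2003), the simplified treatment of Bai and Ng (2020), and Bai and Liao (2013) for the weighted case. Bai and Ng (2013) use identification restrictions to remove the rotation from principal components estimates. What we add is the way these tools are combined for the likelihood estimator, which removes the consistency proof and the coupled expansions.

We write $\|A\|$ for the Frobenius norm, $\|A\|_2$ for the spectral norm, $A_{i\cdot}$ for the $i$th row and $\mathrm{dg}(A)$ for the diagonal part of $A$. The $k$th largest eigenvalue of a symmetric matrix is $\mu_k(A)$. If $A$ is $N\times r$, its rows are also written $a_i'$, and $A_1$ is its top $r\times r$ block. The letter $c$ denotes a finite positive constant that may change between lines. Limits are taken as $N,T\to\infty$, and "w.p.a.1" means with probability approaching one. We put

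$$\delta=N^{-1}+T^{-1/2},\qquad \eta=N^{-1}+T^{-1}.$$

## 2 Factor models

The $N\times1$ observations satisfy

$$z_t=\alpha+\Lambda f_t+e_t,\qquad t=1,\dots,T,$$

where $\Lambda=(\lambda_1,\dots,\lambda_N)'$ is $N\times r$ and $r$ is fixed and known. Absorbing the mean of the factors into $\alpha$, we take $\sum_t f_t=0$. Define

$$S=\frac1T\sum_{t=1}^T(z_t-\bar z)(z_t-\bar z)',\qquad M=\frac1T\sum_{t=1}^Tf_tf_t',\qquad \Omega=\frac1T\sum_{t=1}^TE(e_te_t'),$$

and let $\Phi=\mathrm{dg}(\Omega)$ have diagonal entries $\phi_i^2$. BL write $M_{zz}$ and $M_{ff}$ for $S$ and $M$. The quasi maximum likelihood estimator (QMLE) $(\hat\Lambda,\hat\Phi,\hat M)$ minimizes

$$\ell(\Sigma)=\ln|\Sigma|+\mathrm{tr}(S\Sigma^{-1})\tag{1}$$

over matrices of the form $\Sigma=\Lambda M\Lambda'+\Phi$, subject to Assumption D and one identification restriction.

### 2.1 Assumptions

The assumptions are those of BL. The constant $C$ is sufficiently large and does not depend on $N$ or $T$.

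**Assumption A [Factors].** The $f_t$ are nonrandom, $\|f_t\|\le C$, and $M\to\overline M>0$.

**Assumption B [Loadings].** $\|\lambda_i\|\le C$ and $N^{-1}\Lambda'\Phi^{-1}\Lambda\to Q>0$.

**Assumption C [Errors].** For all $i,j,t,s$:

- C.1. $Ee_{it}=0$ and $Ee_{it}^8\le C$.
- C.2. $C^{-2}\le\phi_i^2\le C^2$.
- C.3. $|E(e_{it}e_{jt})|\le\tau_{ij}$, where $\sum_i\tau_{ij}\le C$.
- C.4. $|E(e_{it}e_{is})|\le\rho_{ts}$, where $T^{-1}\sum_{t,s}\rho_{ts}\le C$.
- C.5. $E\big|T^{-1/2}\sum_t[e_{it}e_{jt}-E(e_{it}e_{jt})]\big|^4\le C$.

**Assumption D [Parameter space].** The variances are estimated in $[C^{-2},C^2]$. When $M$ is estimated, it ranges over the positive semidefinite matrices with entries in $[-C,C]$.

For the entries of $M$, BL print the interval $[C^{-1},C]$, which would exclude diagonal matrices. We use the form in Bai and Li (2012a). All that matters is that the bound does not bind near $\overline M$, which holds because $C$ is large.

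### 2.2 First order conditions and identification restrictions

The criterion depends on the loadings and the factor covariance only through $\Lambda M\Lambda'$. We therefore begin with the *relaxed problem*

$$\min\ \ell(LL'+\Psi)\quad\text{over } L\in\mathbb R^{N\times r},\ \ \Psi=\mathrm{diag}(\psi_1,\dots,\psi_N),\ \ \psi_i\in[C^{-2},C^2].\tag{2}$$

A minimizer exists, since the criterion is continuous and tends to infinity with $\|L\|$, uniformly in $\Psi$. For a minimizer $(L,\Psi)$, put

$$P=(I_r+L'\Psi^{-1}L)^{-1},\qquad K=\Psi^{-1}LP,$$

and let $\pi(x)$ be the point of $[C^{-2},C^2]$ nearest to $x$. The first order conditions are

$$L=SK,\tag{3}$$

$$\psi_i=\pi\big(S_{ii}-\|l_i\|^2\big).\tag{4}$$

The projection $\pi$ allows for variance estimates on the boundary. When $\mu_r(S)>0$, global optimality also gives

$$\|P\|_2\le C^2/\mu_r(S),\qquad \|K\|_2^2\le C^4/\mu_r(S).\tag{5}$$

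These three facts are proved in Lemma A.1.

To separate $\Lambda$ from $M$, the true parameters and the estimator are both required to satisfy one of the following.

- IC1: $\Lambda_1=I_r$.
- IC2: $N^{-1}\Lambda'\Phi^{-1}\Lambda=I_r$, and $M$ is diagonal with distinct, decreasing entries.
- IC3: $M=I_r$, and $N^{-1}\Lambda'\Phi^{-1}\Lambda$ is diagonal with distinct, decreasing entries.
- IC4: $\Lambda_1$ is lower triangular with unit diagonal, and $M$ is diagonal.
- IC5: $\Lambda_1$ is lower triangular with nonzero diagonal, and $M=I_r$.

For the true parameters, "distinct" and "nonzero" are understood to hold in the limit as well. The proof in BL needs the same reading, since it divides by these gaps and inverts $\Lambda_1$. Under IC2, IC3 and IC5, BL take the column signs of $\hat\Lambda$ to agree with those of $\Lambda$. Precisely, we require corresponding columns to have a nonnegative inner product.

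## 3 Asymptotic properties of the estimators

### 3.1 Consistency and convergence rate

**Theorem 1 (Convergence rates; BL, Theorem 1).** *Let Assumptions A–D and any one of IC1–IC5 hold. As $N,T\to\infty$, with no restriction on their relative size, each of*

$$\frac1N\sum_{i=1}^N\frac{1}{\hat\phi_i^2}\|\hat\lambda_i-\lambda_i\|^2,\qquad \frac1N\sum_{i=1}^N(\hat\phi_i^2-\phi_i^2)^2,\qquad \|\hat M-M\|^2$$

*is $O_p(T^{-1})+O_p(N^{-2})$.*

The complete proof is Appendix A. To see the idea, let $B=\Lambda M^{1/2}$, $W=S-BB'$ and $H=B'K$. Equation (3), and the same equation multiplied by $K'$, read

$$L=BH+WK,\qquad H'H=I_r-P-K'WK.$$

A second moment calculation gives $\|W\|_2=O_p(N\delta)$, while (5) gives $\|P\|_2=O_p(N^{-1})$ and $\|K\|_2=O_p(N^{-1/2})$. Thus $L$ is close to $BH$, and $H$ is close to an orthogonal matrix, both at the required rate. The only property of $\Psi$ used here is that its diagonal entries lie in $[C^{-2},C^2]$.

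**Remark 1.** The proof does not use the eighth moments in C.1, and it needs C.5 only with exponent 2. It also covers the random factors mentioned by BL, which are independent of the errors and have bounded fourth moments, with $M\to\overline M$ in probability. The bound on $\|f_t\|$ serves only to control second moments of sums that are linear in $f_te_{it}$. By independence, a bound on $E\|f_t\|^2$ does the same, and one works on the event that $M$ is near $\overline M$.

### 3.2 Asymptotic representation and limiting distribution

The same argument, with $B$ replaced by its infeasible least squares estimator, gives the asymptotic representations. This extension uses the additional moment conditions of BL.

**Assumption E [Moments].**

- E.1. $(NT)^{-1}\sum_{i,j,t,s}|E(e_{it}e_{js})|\le C$.
- E.2. $E\big\|(NT)^{-1/2}\sum_{i,t}\phi_i^{-2}\lambda_i[e_{it}e_{jt}-E(e_{it}e_{jt})]\big\|^2\le C$ for every $j$.
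- E.3. $E\big\|(NT)^{-1/2}\sum_{i,t}\phi_i^{-4}\lambda_i\lambda_i'(e_{it}^2-\phi_i^2)\big\|^2\le C$.

Here we also take $C$ large enough that every $\phi_i^2$ lies at least a fixed distance $\kappa>0$ from the ends of $[C^{-2},C^2]$. This is implicit in BL, because $\hat\phi_i^2$ cannot have a nondegenerate centered normal limit at a boundary point. Theorem 1 does not need it.

Let $\xi_t=(e_{1t},\dots,e_{rt})'$. Under IC1, IC4 and IC5, put $Y=T^{-1}\sum_tf_t\xi_t'\Lambda_1'^{-1}$ and let $Y_-$ be its strictly lower triangular part. Define

$$Z=\begin{cases}Y&\text{under IC1},\\ 0&\text{under IC2 and IC3},\\ Y_--Y_-'+\mathrm{dg}(Y)&\text{under IC4},\\ Y_--Y_-'&\text{under IC5}.\end{cases}$$

**Theorem 2 (Asymptotic representations; BL, Theorems 2–4).** *Let Assumptions A–E and any one of IC1–IC5 hold, with $C$ as just described. For each fixed $i$,*

$$\hat\lambda_i-\lambda_i=M^{-1}\Big(\frac1T\sum_{t=1}^Tf_te_{it}-Z\lambda_i\Big)+O_p(\eta),\tag{6}$$

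$$\hat M-M=Z+Z'+O_p(\eta),\tag{7}$$

$$\hat\phi_i^2-\phi_i^2=\frac1T\sum_{t=1}^T(e_{it}^2-\phi_i^2)+O_p(\eta).\tag{8}$$

The proof is Appendix B. If $\sqrt T/N\to0$, then $\sqrt T\eta\to0$, and (6)–(8) are the representations of BL. In their notation, $-M^{-1}Z$ equals $T^{-1}\sum_t\mathcal P_t$ under IC4 and $T^{-1}\sum_t\mathcal Q_t$ under IC5. The limiting normal distributions follow by Slutsky's theorem whenever the displayed time averages obey a joint central limit theorem.

## 4 Conclusion

The convergence rates of the QMLE can be derived in sequence: first the loadings up to rotation, then the variances, and last the normalization. The only probabilistic input is a second moment bound on the entries of the sample covariance matrix. The same identity gives the asymptotic representations of the parameter estimators. We have not revisited the results of BL on estimated factors and autoregressive errors.

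## References

Bai, J. (2003) Inferential theory for factor models of large dimensions, *Econometrica*, **71**, 135–171.

Bai, J. and K. Li (2012a) Statistical analysis of factor models of high dimension, *The Annals of Statistics*, **40**, 436–465.

Bai, J. and K. Li (2012b) Maximum likelihood estimation and inference for approximate factor models of high dimension, MPRA Paper 42099. Published in *Review of Economics and Statistics*, **98** (2016), 298–309. We follow the numbering of the 2012 version.

Bai, J. and Y. Liao (2013) Statistical inferences using large estimated covariances for panel data and factor models, arXiv:1307.2662.

Bai, J. and S. Ng (2013) Principal components estimation and identification of static factors, *Journal of Econometrics*, **176**, 18–29.

Bai, J. and S. Ng (2020) Simpler proofs for approximate factor models of large dimensions, arXiv:2008.00254.

Barigozzi, M. (2023) Asymptotic equivalence of principal components and quasi maximum likelihood estimators in large approximate factor models, arXiv:2307.09864.

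Chamberlain, G. and M. Rothschild (1983) Arbitrage, factor structure, and mean-variance analysis on large asset markets, *Econometrica*, **51**, 1281–1304.

Doz, C., D. Giannone and L. Reichlin (2012) A quasi-maximum likelihood approach for large, approximate dynamic factor models, *Review of Economics and Statistics*, **94**, 1014–1024.

Gao, Z., J. Guo and Y. Ma (2021) A note on statistical analysis of factor models of high dimension, *Science China Mathematics*, **64**.

Jöreskog, K. G. (1967) Some contributions to maximum likelihood factor analysis, *Psychometrika*, **32**, 443–482.

Khamaru, K. and R. Mazumder (2019) Computation of the maximum likelihood estimator in low-rank factor analysis, *Mathematical Programming*, **176**; arXiv:1801.05935.

Lawley, D. N. (1940) The estimation of factor loadings by the method of maximum likelihood, *Proceedings of the Royal Society of Edinburgh*, **60**, 64–82.

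Mao, J., Z. Gao, B.-Y. Jing and J. Guo (2024) On the statistical analysis of high-dimensional factor models, *Statistical Papers*, **65**.

## Appendix A: Proof of the convergence rate

The first two lemmas are deterministic.

**Lemma A.1.** *Every minimizer $(L,\Psi)$ of (2) satisfies (3) and (4), and it satisfies (5) if $\mu_r(S)>0$.*

**Proof of Lemma A.1:** Let $\Sigma=LL'+\Psi$. Since $\Sigma\Psi^{-1}L=LP^{-1}$, we have $K=\Sigma^{-1}L$. The gradient of $\ell$ in $L$ is $2\Sigma^{-1}(\Sigma-S)\Sigma^{-1}L$. Hence $(\Sigma-S)K=0$, which is (3).

Next, $\Sigma^{-1}=\Psi^{-1}-KL'\Psi^{-1}$, so $(\Sigma-S)\Sigma^{-1}=(\Sigma-S)\Psi^{-1}$. Using this identity and its transpose,

$$\frac{\partial\ell}{\partial\psi_i}=\big[\Sigma^{-1}(\Sigma-S)\Sigma^{-1}\big]_{ii}=\frac{\psi_i-(S_{ii}-\|l_i\|^2)}{\psi_i^2}.$$

At a minimizer this is zero if $\psi_i$ is interior, nonnegative if $\psi_i=C^{-2}$, and nonpositive if $\psi_i=C^2$. That is (4).

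For (5), let $\tilde S=\Psi^{-1/2}S\Psi^{-1/2}$ and write $\Psi^{-1/2}LL'\Psi^{-1/2}=\sum_{k\le r}(d_k-1)v_kv_k'$. Here the $v_k$ are orthonormal and $d_1\ge\dots\ge d_r\ge1$ are the eigenvalues of $P^{-1}$. With $\Psi$ fixed, every such choice of $(d_k,v_k)$ is feasible, and

$$\ell=\ln|\Psi|+\mathrm{tr}\,\tilde S+\sum_{k=1}^r\big[\ln d_k-(1-d_k^{-1})\,v_k'\tilde Sv_k\big].$$

Ky Fan's inequality states that $\sum_{k\le m}v_k'\tilde Sv_k\le\sum_{k\le m}\mu_k(\tilde S)$ for each $m$, with equality for leading eigenvectors. The weights $1-d_k^{-1}$ are nonnegative and nonincreasing. Summing by parts, minimization over the $v_k$ therefore replaces $v_k'\tilde Sv_k$ by $\mu_k(\tilde S)$.

The $k$th summand then has derivative $(d_k-\mu_k(\tilde S))/d_k^2$, so optimality forces $d_k=\max\{1,\mu_k(\tilde S)\}$. Thus

$$\|P\|_2^{-1}=d_r\ge\mu_r(\tilde S)\ge C^{-2}\mu_r(S).$$

Finally, $C^{-2}K'K\le K'\Psi K=P-P^2\le P$. $\square$

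**Lemma A.2.** *Let $A$ be any $N\times r$ matrix and put $W=S-AA'$. Given a minimizer of (2), we can multiply $L$ on the right by an orthogonal matrix so that, with $H=A'K$,*

$$L-A=A(H-I_r)+WK,\qquad \|H-I_r\|_2\le\|P\|_2+\|K'WK\|_2 .$$

**Proof of Lemma A.2:** Replacing $L$ by $LO$, with $O$ orthogonal, gives another minimizer and replaces $K$ by $KO$. By the polar decomposition, we can choose $O$ to make $H$ symmetric and positive semidefinite. Equation (3) reads $L=AH+WK$, which is the first claim. Multiplying by $K'$ and using $K'L=I_r-P$ gives $H^2=I_r-P-K'WK$. The second claim follows because $|h-1|\le|h^2-1|$ for each eigenvalue $h\ge0$ of $H$. $\square$

From now on $N$ and $T$ are large. Put

$$B=\Lambda M^{1/2},\qquad U=\frac1T\sum_{t=1}^Te_tf_t'M^{-1/2},\qquad \Gamma=\frac1T\sum_{t=1}^Te_te_t'-\Omega,\qquad \bar e=\frac1T\sum_{t=1}^Te_t.$$

Substituting the model into $S$ gives

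$$S=BB'+\Omega+\Delta,\qquad \Delta=BU'+UB'+\Gamma-\bar e\bar e'.\tag{A.1}$$

Assumptions A, B and C.2 give $\|b_i\|\le c$ and $\mu_r(BB')\ge N/c$. By C.3, the symmetric matrix $\Omega$ has absolute row sums at most $C$, so $\|\Omega\|_2\le C$.

**Lemma A.3.** *Under Assumptions A–C, each of $E\|u_i\|^2$, $E\bar e_i^2$, $E\Gamma_{ij}^2$ and $E\Delta_{ij}^2$ is at most $c/T$, uniformly in $i$ and $j$.*

**Proof of Lemma A.3:** The first two are at most $cT^{-2}\sum_{t,s}\rho_{ts}\le c/T$. The third is bounded by C.5. For the fourth, it remains to show that $E\bar e_i^4\le c/T$. Since $\bar e_i^2\le T^{-1}\sum_te_{it}^2\le C^2+\Gamma_{ii}$, we have

$$\bar e_i^4\le C^2\bar e_i^2+\tfrac12\bar e_i^4+\tfrac12\Gamma_{ii}^2.$$

Hence $\bar e_i^4\le2C^2\bar e_i^2+\Gamma_{ii}^2$, and we take expectations. $\square$

**Proof of Theorem 1:** Let $(L,\Psi)$ minimize (2). The bounds below depend only on the data, so they hold for all minimizers at once.

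*Step 1: the loadings, up to rotation.* Let $W=\Omega+\Delta$. By Lemma A.3, $\|W\|_2\le C+\|\Delta\|=O_p(N\delta)$. Weyl's inequality gives $\mu_r(S)\ge\mu_r(BB')-\|W\|_2\ge N/c$ w.p.a.1. So (5) yields

$$\|P\|_2=O_p(N^{-1}),\qquad \|K\|=O_p(N^{-1/2}).\tag{A.2}$$

Lemma A.2 with $A=B$ now gives

$$\|H-I_r\|_2=O_p(\delta),\qquad \|L-B\|=O_p(\sqrt N\delta).\tag{A.3}$$

We also need a bound for single rows. Since $k_j=Pl_j/\psi_j$,

$$\max_j\|k_j\|\le C^2\|P\|_2\big(c+\|L-B\|\big)=O_p(N^{-1}+N^{-1/2}\delta)=O_p(\eta).\tag{A.4}$$

As $\eta\le\delta$ and $\|\Delta_{i\cdot}\|=O_p(\sqrt{N/T})$, for each fixed $i$ we obtain

$$\|l_i-b_i\|\le c\|H-I_r\|_2+C\max_j\|k_j\|+\|\Delta_{i\cdot}\|\,\|K\|=O_p(\delta).\tag{A.5}$$

*Step 2: the variances.* By (4) and (A.1), $\psi_i=\pi(\phi_i^2+\Delta_{ii}+\|b_i\|^2-\|l_i\|^2)$. It follows that, for every $i$,

$$|\psi_i-\phi_i^2|\le|\Delta_{ii}|+c\|l_i-b_i\|.$$

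When $\|l_i-b_i\|\le1$, this holds because $\pi$ is 1-Lipschitz, $\pi(\phi_i^2)=\phi_i^2$ and $\|b_i\|\le c$. Otherwise it holds because the left side is at most $C^2$. Squaring and averaging, Lemma A.3 and (A.3) give

$$\frac1N\sum_{i=1}^N(\psi_i-\phi_i^2)^2=O_p(\delta^2).\tag{A.6}$$

*Step 3: the normalization.* Put

$$G=\frac1NB'\Phi^{-1}B,\qquad \hat G=\frac1NL'\Psi^{-1}L,\qquad X=\Psi^{-1}L-\Phi^{-1}B.$$

Since $\|x_i\|\le c\|l_i-b_i\|+c|\psi_i-\phi_i^2|$, we have $\|X\|=O_p(\sqrt N\delta)$. From $N(\hat G-G)=L'X+(L-B)'\Phi^{-1}B$ and (A.5),

$$\hat G-G=O_p(\delta),\qquad L_1-B_1=O_p(\delta).\tag{A.7}$$

The limit of $G$ is positive definite, so $L$ has rank $r$ w.p.a.1. The factorizations $LL'=\hat\Lambda\hat M\hat\Lambda'$ are then exactly

$$\hat\Lambda=L\hat R,\qquad \hat M=(\hat R'\hat R)^{-1},\qquad \hat R\text{ invertible}.$$

Set $\hat\Phi=\Psi$. Let $\hat G=VDV'$ be the spectral decomposition with decreasing eigenvalues. When $L_1$ is invertible, let $L_1L_1'=JJ'$ be the Cholesky decomposition, and note that $L_1^{-1}J$ is orthogonal. Solving each restriction for $\hat R$ gives:

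| | IC1 | IC2 | IC3 | IC4 | IC5 |
|---|---|---|---|---|---|
| $\hat R$ | $L_1^{-1}$ | $VD^{-1/2}$ | $V$ | $L_1^{-1}J\,\mathrm{dg}(J)^{-1}$ | $L_1^{-1}J$ |

Under IC1, IC4 and IC5, $B_1$ stays in a compact set of invertible matrices. Under IC2 and IC3, $G$ converges to a positive definite matrix with distinct eigenvalues. Near such points the solution is unique, apart from column signs under IC2, IC3 and IC5, and it is a smooth function of $L_1$ or $\hat G$.

At $(B_1,G)$ the solution is $M^{-1/2}$, because the true parameters satisfy the restriction. By (A.7), with the appropriate signs, $\hat R-M^{-1/2}=O_p(\delta)$. Therefore

$$\hat M-M=O_p(\delta),\qquad \|\hat\Lambda-\Lambda\|=\big\|(L-B)\hat R+B(\hat R-M^{-1/2})\big\|=O_p(\sqrt N\delta).\tag{A.8}$$

Each column of $\Lambda$ has length at least $\sqrt N/c$. So w.p.a.1 these signs are the ones prescribed in Section 2.2.

*Step 4: return to the QMLE.* Every covariance matrix allowed in (1) is feasible in (2). By (A.8), the triple just constructed satisfies Assumption D w.p.a.1, and it satisfies the identification restriction by construction. The two problems thus have the same minimum w.p.a.1. On that event every QMLE comes from a minimizer of (2), and equals the triple constructed from it in Step 3. The theorem follows from (A.6) and (A.8), since $\hat\phi_i^{-2}\le C^2$ and $\delta^2\le2(T^{-1}+N^{-2})$. $\square$

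## Appendix B: Proof of the asymptotic representations

We keep the notation of Appendix A and apply Lemma A.2 again, now with $A=B+U$.

**Lemma B.1.** *Under the conditions of Theorem 2, there are random variables $y_i\ge1$ with $Ey_i^2\le c$, and a single random variable $\zeta=O_p(\eta)$, such that after a rotation of $L$, for all $i$,*

$$\|l_i-b_i-u_i\|\le\zeta y_i,\qquad |\psi_i-\phi_i^2-\Gamma_{ii}|\le\zeta y_i^2 .$$

**Proof of Lemma B.1:** Define

$$y_i=1+\sqrt{T/N}\,\big(\|\Gamma_{i\cdot}\Phi^{-1}B\|+\|\Gamma_{i\cdot}\|\big)+\sqrt T\,\big(|\bar e_i|+\|u_i\|+|\Gamma_{ii}|\big).$$

Lemma A.3 and E.2 give $Ey_i^2\le c$. In the rest of this proof, the $O_p$ factors do not depend on $i$.

With $A=B+U$, equation (A.1) gives $W=S-AA'=\Omega+\Gamma-\bar e\bar e'-UU'$. In the rotation of Appendix A we have $K=(\Phi^{-1}B+X)P$, and so

$$\|W_{i\cdot}K\|\le C\max_j\|k_j\|+\big(\|\Gamma_{i\cdot}\Phi^{-1}B\|+\|\Gamma_{i\cdot}\|\,\|X\|\big)\|P\|_2+\big(|\bar e_i|\,\|\bar e\|+\|u_i\|\,\|U\|\big)\|K\|.$$

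Use (A.2), (A.4), $\|X\|=O_p(\sqrt N\delta)$ and $\|\bar e\|+\|U\|=O_p(\sqrt{N/T})$. The right side is at most

$$y_i\,O_p\big(\eta+(NT)^{-1/2}+\delta T^{-1/2}+T^{-1}\big)=y_i\,O_p(\eta).$$

Consequently $\|K'WK\|\le\|K\|\,\|WK\|=O_p(\eta)$. These norms do not change when $L$ is rotated, so we may pass to the rotation that Lemma A.2 provides for $A=B+U$. Since $\|a_i\|\le cy_i$, that lemma gives $\|l_i-a_i\|\le y_iO_p(\eta)$. This is the first claim.

For the second, put $s_i=\phi_i^2+\Gamma_{ii}$. By (4),

$$|\psi_i-\pi(s_i)|\le\big|\|a_i\|^2-\|l_i\|^2\big|+\bar e_i^2+\|u_i\|^2\le y_i^2\,O_p(\eta).$$

Also $|\pi(s_i)-s_i|\le|\Gamma_{ii}|\,1\{|\Gamma_{ii}|>\kappa\}\le\Gamma_{ii}^2/\kappa\le y_i^2/(\kappa T)$. Adding the two bounds proves the claim. $\square$

**Proof of Theorem 2:** Equation (8) is the second claim of Lemma B.1.

By the first claim, the newly rotated $L$ still satisfies $\|L-B\|=O_p(\sqrt N\delta)$ and $l_i-b_i=O_p(\delta)$ for fixed $i$. Step 3 of Appendix A therefore applies to it, and we can write

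$$\hat R'=(I_r-M^{-1}\hat Z)M^{-1/2},\qquad \hat Z=O_p(\delta).$$

Lemma B.1 also gives $M^{-1/2}l_i=\lambda_i+M^{-1}T^{-1}\sum_tf_te_{it}+O_p(\eta)$. Substitute these expressions into $\hat\lambda_i=\hat R'l_i$ and $\hat M=(\hat R'\hat R)^{-1}$. Since $\delta^2\le2\eta$, we obtain (6) and (7) with $\hat Z$ in place of $Z$. It remains to show that $\hat Z=Z+O_p(\eta)$.

*Under IC1, IC4 and IC5.* Stacking the expansions of $\hat\lambda_1,\dots,\hat\lambda_r$ gives

$$M(\hat\Lambda_1-\Lambda_1)'\Lambda_1'^{-1}=Y-\hat Z+O_p(\eta).$$

The conclusions about $\hat Z$ in the following list hold up to $O_p(\eta)$.

- Under IC1 the left side is zero, so $\hat Z=Y$.
- Under IC4 it is strictly upper triangular, so $\hat Z$ agrees with $Y$ on and below the diagonal. Also $\hat Z+\hat Z'=\hat M-M$ is diagonal.
- Under IC5 it is upper triangular, so $\hat Z$ agrees with $Y$ below the diagonal. Also $\hat Z+\hat Z'=\hat M-M=0$.

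In each case these relations determine $\hat Z=Z+O_p(\eta)$.

*Under IC2 and IC3.* Here $\hat R$ is a smooth function of $\hat G$, so it suffices to show that $\hat G-G=O_p(\eta)$. Expand $l_il_i'/\psi_i$ to first order around $(b_i,\phi_i^2)$. Because $b_i$ is bounded and both variances lie in $[C^{-2},C^2]$, the remainder is at most $c\|l_i-b_i\|^2+c(\psi_i-\phi_i^2)^2$. Its average over $i$ is $O_p(\delta^2)$.

In the linear terms, Lemma B.1 lets us replace $l_i-b_i$ by $u_i$ and $\psi_i-\phi_i^2$ by $\Gamma_{ii}$, at an average cost of $O_p(\eta)$. Thus

$$\hat G-G=\frac1N\sum_{i=1}^N\frac{b_iu_i'+u_ib_i'}{\phi_i^2}-\frac1N\sum_{i=1}^N\frac{\Gamma_{ii}\,b_ib_i'}{\phi_i^4}+O_p(\eta).$$

The two averages have second moments at most $c/(NT)$, by E.1 and E.3 respectively. Since $(NT)^{-1/2}\le\eta$, the proof is complete. $\square$
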